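# Sharp parameter conditions for weak convergence of CQ algorithms with a regularized adaptive step size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Wang solve the split feasibility problem by relaxed CQ algorithms with step size $\rho_nf_n(x_n)/(\|\nabla f_n(x_n)\|+\sigma_n)^2$ and averaging weights $\beta_n$. They prove weak convergence when $\rho_n$ stays away from $0$ and $4$. We determine how far the restriction at $4$ can be weakened. Let $\rho_n\in(0,4]$, $\sigma_n\in[0,1]$ and $\beta_n\in[0,1)$ with $\inf_n(1-\beta_n)\rho_n>0$, and put $\varepsilon_n=4-\rho_n+\beta_n$. We give necessary and sufficient conditions for weak convergence on all consistent problems, for the relaxed algorithm and, when $\varepsilon_n$ and $\sigma_n$ are nonincreasing, for the algorithm with exact projections. In the latter case with $\sigma_n=(n+1)^{-l}$, no further condition is needed if $l\le1/2$. The exact condition is $\liminf_n\varepsilon_n\log n>0$ if $1/2<l<1$, and $\lim_n\varepsilon_n>0$ if $l\ge1$. Our counterexamples also show that the condition $\sum_n\rho_n(4-\rho_n)=\infty$ does not ensure weak convergence for the step size of López *et al.*

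**MSC:** Primary 47J25; secondary 65K10; 90C25

**Keywords:** split feasibility problem; adaptive step size; relaxed CQ algorithm; weak convergence; counterexample

## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] models inverse problems with convex constraints on both the unknown and its image. Given nonempty closed convex sets $C$ and $Q$ in real Hilbert spaces $H_1$ and $H_2$, and a bounded linear operator $A:H_1\to H_2$, one seeks $x$ with

$$x\in C\quad\text{and}\quad Ax\in Q.\tag{1.1}$$

We write $\Gamma$ for the solution set and always assume $\Gamma\ne\emptyset$.

Byrne's CQ algorithm [2] is the gradient projection method for $f(x)=\frac12\|(I-P_Q)Ax\|^2$. Yang's relaxed version [3] replaces $C$ and $Q$ by half-spaces $C_n$ and $Q_n$, and $f$ by the corresponding function $f_n$. Both need a bound on $\|A\|$. López *et al.* [4] removed this need with a step size of Polyak's type [5],

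$$\tau_n=\frac{\rho_nf_n(x_n)}{\|\nabla f_n(x_n)\|^2}.\tag{1.2}$$

Zhou and Wang [6] kept the denominator positive by taking

$$\tau_n=\frac{\rho_nf_n(x_n)}{(\|\nabla f_n(x_n)\|+\sigma_n)^2},\tag{1.3}$$

and also averaged the new point with $x_n$, using a weight $\beta_n$.

The weak convergence theorems in [4, 6] assume

$$\liminf_n\rho_n(4-\rho_n)>0.\tag{1.4}$$

The later and more general theory of Cegielski, Reich and Zalas [7] likewise keeps the relaxation away from its endpoint. By contrast, Mann iterations of a nonexpansive mapping with a fixed point converge weakly whenever their weights satisfy $\sum_nt_n(1-t_n)=\infty$ [8, 9]. One might therefore expect (1.4) to be replaceable by $\sum_n\rho_n(4-\rho_n)=\infty$.

Under (1.4), the choice of $\sigma_n$ has no effect on whether the method converges. After experiments with $\sigma_n=(n+1)^{-l}$, the authors of [6] recommend making it as small as possible. We show that once $\rho_n$ may approach $4$, the decay of $\sigma_n$ decides convergence.

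Our aim is to find the exact conditions. Theorems 3.4–3.6 give them for general sequences, with monotonicity required only in Theorem 3.6. For $\sigma_n=(n+1)^{-l}$, nonincreasing $\varepsilon_n=4-\rho_n+\beta_n$, and the parameter ranges (2.1) below, weak convergence to a solution on every problem is equivalent to the following.

| | Finite dimensions | Hilbert spaces, exact projections | Hilbert spaces, half-spaces |
|---|---|---|---|
| $l=0$ | always | always | always |
| $0<l\le\frac12$ | always | always | $\lim\varepsilon_n>0$ |
| $\frac12<l<1$ | always | $\liminf\varepsilon_n\log n>0$ | $\lim\varepsilon_n>0$ |
| $l=1$ | always | $\lim\varepsilon_n>0$ | $\lim\varepsilon_n>0$ |
| $l>1$, or $\sigma_n\equiv0$ | $\sum\varepsilon_n=\infty$ | $\lim\varepsilon_n>0$ | $\lim\varepsilon_n>0$ |

Thus (1.3) can be used even with $\rho_n\equiv4$, whereas (1.2) fails on some problem whenever $\rho_n$ increases to $4$, however slowly. Sufficiency in the finite-dimensional column is a routine Fejér argument, included for comparison. To our knowledge the other two characterizations are new.

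The counterexamples of Hundal [10] and of Bauschke and Tung [11] converge weakly but not in norm. The nonconvergence results for Polyak steps in [12] arise when the target value cannot be attained. In our examples the problem is consistent and weak convergence itself fails.

We borrow three ideas. Prescribing an orbit and then fitting a problem to it is the interpolation method of [13]; see also [11]. Using an earlier iterate as a comparison point comes from last-iterate analyses of subgradient methods [14, 15]. The harmonic sum in Section 4.3 is in the spirit of the lower bounds in [16].

Section 2 collects the tools. Section 3 states the criteria and proves their sufficiency. Section 4 constructs the examples that prove necessity.

## 2 Preliminaries

Throughout, the parameters are given in advance and satisfy

$$0<\rho_n\le4,\qquad0\le\sigma_n\le1,\qquad0\le\beta_n<1,\qquad\inf_n(1-\beta_n)\rho_n>0.\tag{2.1}$$

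We put $\varepsilon_n=4-\rho_n+\beta_n$ and $\omega_n=\varepsilon_n+\sigma_n$.

We use the following standard facts [17]. A point $p\in C$ equals $P_Cx$ if and only if $\langle x-p,z-p\rangle\le0$ for all $z\in C$. The residual $r(x)=\operatorname{dist}(Ax,Q)$ is convex, $\|A\|$-Lipschitz and weakly lower semicontinuous. The function $f=r^2/2$ has the $\|A\|^2$-Lipschitz gradient $A^*(I-P_Q)A$, and $\nabla r=\nabla f/r$ where $r>0$.

**Proposition 2.1** (see [17]) *Let $\{x_n\}$ be Fejér monotone with respect to $\Gamma$, that is, $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in\Gamma$. If all its weak cluster points lie in $\Gamma$, it converges weakly to a point of $\Gamma$. If it has a norm cluster point in $\Gamma$, it converges to that point in norm.*

The next proposition adapts smooth convex interpolation [13] to the residual.

**Proposition 2.2** *Let $x_n,b_n\in H_1$, $r_n>0$ and $\ell_n(x)=r_n+\langle b_n,x-x_n\rangle$. Consider the inequalities*

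$$\ell_k(x_j)\le r_j\bigl(1-\alpha\|b_k-b_j\|^2\bigr)\quad\text{for all }j,k.\tag{2.2}$$

(i) *If $r_n=r(x_n)$ and $b_n=\nabla r(x_n)$ for some $A$ and $Q$, then (2.2) holds with $\alpha=1/(2\|A\|^2)$.*

(ii) *Suppose that $\{b_n\}$ is bounded, $\ell_n(0)\le0$ for all $n$, and (2.2) holds for some $\alpha>0$. Then there are a bounded linear $A:H_1\to H_1\times\mathbb R$ and a closed convex set $Q\ni0$ such that $r(x_n)=r_n$ and $\nabla f(x_n)=r_nb_n$ for all $n$.*

*Proof* (i) Write $(I-P_Q)Ax_n=r_n\nu_n$, so that $\|\nu_n\|=1$ and $b_n=A^*\nu_n$. The inequality $\langle\nu_k,P_QAx_j-P_QAx_k\rangle\le0$ reads

$$\ell_k(x_j)\le r_j\langle\nu_k,\nu_j\rangle=r_j\bigl(1-\tfrac12\|\nu_k-\nu_j\|^2\bigr),\tag{2.3}$$

which implies (2.2).

(ii) Choose $\Lambda\ge\max\{2\sup_n\|b_n\|,\alpha^{-1/2}\}$ and set

$$Ax=(\Lambda x,0),\qquad\nu_n=\Bigl(b_n/\Lambda,\sqrt{1-\|b_n\|^2/\Lambda^2}\Bigr),\qquad Q=\bigcap_n\{y:\langle\nu_n,y\rangle+\ell_n(0)\le0\}.$$

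The function $\sqrt{1-\|\cdot\|^2}$ is $1$-Lipschitz on the ball of radius $1/2$. Hence $\frac12\|\nu_k-\nu_j\|^2\le\alpha\|b_k-b_j\|^2$, and (2.3) holds. This says that $Ax_j-r_j\nu_j\in Q$. That point is the projection of $Ax_j$ onto the $j$th half-space, so it is also the projection onto $Q$. □

Finally, for $t>0$ put

$$\Phi_n(t)=\sum_{k=1}^n\frac{t^4}{(t+\sigma_k)^2},$$

and let $\mu_n$ be the unique solution of $\Phi_n(\mu_n)=1$. Since $nt^4/(t+1)^2\le\Phi_n(t)\le nt^2$, we have $\mu_n\ge n^{-1/2}$ and $\mu_n\to0$. Moreover,

$$\theta^4\Phi_n(t)\le\Phi_n(\theta t)\le\theta^2\Phi_n(t),\qquad0<\theta\le1.\tag{2.4}$$

## 3 Main results

For the relaxed algorithm, let $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c$ and $q$ are convex and subdifferentiable, with subdifferentials bounded on bounded sets. Given $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$, put

$$C_n=\{x:c(x_n)\le\langle\xi_n,x_n-x\rangle\}\supseteq C,\qquad Q_n=\{y:q(Ax_n)\le\langle\eta_n,Ax_n-y\rangle\}\supseteq Q.$$

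**Algorithm 3.1** Take $x_1\in H_1$. With $r_n=\|(I-P_{Q_n})Ax_n\|$ and $g_n=A^*(I-P_{Q_n})Ax_n$, set

$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_{C_n}(x_n-\tau_ng_n),\qquad\tau_n=\frac{\rho_nr_n^2}{2(\|g_n\|+\sigma_n)^2},\tag{3.1}$$

where $\tau_n=0$ if $r_n=0$.

This contains Algorithms 3.1 and 3.3 of [6].

**Algorithm 3.2** Take $x_1\in C$ and use (3.1) with $C_n=C$ and $Q_n=Q$.

For both algorithms the projection inequality gives

$$\langle g_n,x_n-z\rangle\ge r_n^2,\qquad z\in\Gamma.\tag{3.2}$$

In particular $g_n\ne0$ when $r_n>0$, so $\tau_n$ is well defined. Put $L=\max\{1,\|A\|\}$ and $E_n=\tau_nr_n^2$. Since $\|g_n\|\le Lr_n$, there is $c_0>0$ with

$$\|\tau_ng_n\|^2\le2E_n,\qquad E_n\ge c_0\frac{r_n^4}{(r_n+\sigma_n)^2}.\tag{3.3}$$

Here and below, terms with $r_n=0$ are read as zero.

**Lemma 3.3** *For either algorithm the following hold.*

(i) *For every $z\in C$,*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2(1-\beta_n)\tau_n\bigl(r_n^2-\langle g_n,x_n-z\rangle\bigr).$$

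(ii) *The sequence $\{x_n\}$ is Fejér monotone with respect to $\Gamma$, and*
$$\sum_nE_n\Bigl(\varepsilon_n+\frac{\sigma_n}{r_n+\sigma_n}\Bigr)<\infty,\qquad\sum_n\omega_nE_n<\infty.$$

(iii) *If $E_{n_k}\to0$, then $x_{n_k+1}-x_{n_k}\to0$ and every weak cluster point of $\{x_{n_k}\}$ lies in $\Gamma$.*

*Proof* Let $d_n=x_n-P_{C_n}(x_n-\tau_ng_n)$, so that $x_{n+1}=x_n-(1-\beta_n)d_n$. For $z\in C$ the projection inequality gives

$$\langle d_n,x_n-z\rangle\ge\|d_n\|^2+\tau_n\langle g_n,x_n-z\rangle-\tau_n\langle g_n,d_n\rangle.$$

Expanding $\|x_{n+1}-z\|^2$ and completing the square, we obtain

$$\frac{\|x_n-z\|^2-\|x_{n+1}-z\|^2}{1-\beta_n}\ge2\tau_n\langle g_n,x_n-z\rangle-\frac{\|\tau_ng_n\|^2}{1+\beta_n}+(1+\beta_n)\Bigl\|d_n-\frac{\tau_ng_n}{1+\beta_n}\Bigr\|^2.\tag{3.4}$$

Together with (3.3), this proves (i).

For $z\in\Gamma$, (3.2) shows that the first two terms on the right of (3.4) add up to at least

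$$2E_n\Bigl(1-\frac{\rho_n}4\cdot\frac1{1+\beta_n}\cdot\frac{\|g_n\|^2}{(\|g_n\|+\sigma_n)^2}\Bigr)\ge2E_n\max\Bigl\{\frac{4-\rho_n}4,\frac{\beta_n}2,\frac{\sigma_n}{L(r_n+\sigma_n)}\Bigr\}.$$

Now sum (3.4). Since $1-\beta_n$ is bounded away from zero and $r_n\le L\|x_1-z\|$, we get (ii). We also get $d_n-\tau_ng_n/(1+\beta_n)\to0$.

If $E_{n_k}\to0$, then (3.3) gives $r_{n_k}\to0$ and $\tau_{n_k}g_{n_k}\to0$, hence $d_{n_k}\to0$. For Algorithm 3.1 we have $c(x_n)\le\|\xi_n\|\|d_n\|$ and $q(Ax_n)\le\|\eta_n\|r_n$. For Algorithm 3.2 we have $x_n\in C$ and $r(x_n)=r_n$. In both cases weak lower semicontinuity proves (iii). □

Below, "on every problem" includes every permitted starting point and every choice of subgradients.

**Theorem 3.4** *Assume (2.1). Each of Algorithms 3.1 and 3.2 converges to a solution on every consistent finite-dimensional problem if and only if $\sum_n\omega_n=\infty$.*

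*Proof* If the series diverges, then $\liminf_nE_n=0$ by Lemma 3.3(ii). Thus $\{x_n\}$ has a cluster point in $\Gamma$, and Proposition 2.1 applies. Necessity is proved in Section 4.1. □

**Theorem 3.5** *Assume (2.1). Algorithm 3.1 converges weakly to a solution on every consistent problem if and only if*

$$\liminf_n(\omega_n+\omega_{n+1})>0.\tag{3.5}$$

*Proof* By (3.5), there is $c_1>0$ such that every large index belongs to $J=\{n:\omega_n\ge c_1\}$ or to $J+1$. Along $J$ we have $E_n\to0$. By Lemma 3.3(iii), all weak cluster points lie in $\Gamma$, and Proposition 2.1 applies. Necessity is proved in Section 4.2. □

With exact projections a weaker condition suffices. The following is our main result.

**Theorem 3.6** *Assume (2.1), and let $\{\varepsilon_n\}$ and $\{\sigma_n\}$ be nonincreasing. Algorithm 3.2 converges weakly to a solution on every consistent problem if and only if*

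$$\liminf_nK_n>0,\qquad\text{where}\quad K_n=\frac{\sigma_n}{\mu_n}+\varepsilon_n\log\Bigl(2+\frac{\sigma_n}{\mu_n^2}\Bigr).\tag{3.6}$$

*If (3.6) fails, there is a consistent problem with $C=H_1=\ell^2$ on which the iterates have two distinct weak cluster points.*

*Proof* The counterexample is constructed in Section 4.3. Here we assume (3.6) and show that $r_n\to0$, which suffices by Proposition 2.1.

If some $r_n$ vanishes, the sequence is constant from then on. If $\lim_n\omega_n>0$, then $E_n\to0$. So we may assume that all $r_n$ are positive and that $\varepsilon_n,\sigma_n\to0$. Then (3.6) forces all $\sigma_n$ to be positive.

The functions

$$F_k(t)=\frac{t^4}{(t+\sigma_k)^2}\Bigl(\varepsilon_k+\frac{\sigma_k}{t+\sigma_k}\Bigr)$$

are increasing, and $S=\sum_kF_k(r_k)$ is finite by (3.3) and Lemma 3.3(ii). Monotonicity of the parameters gives

$$\sum_{k\le N}F_k(t)\ge\Bigl(\varepsilon_N+\frac{\sigma_N}{t+\sigma_N}\Bigr)\Phi_N(t).\tag{3.7}$$

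Let $m_N=\min_{k\le N}r_k$, attained at $j=j(N)$. Suppose that $r_N\ge\bar r>0$ for infinitely many $N$. After passing to a subsequence, one of the following cases holds for some $c_1>0$. All limits below are taken along that subsequence.

*Case 1: $\sigma_N\ge c_1\mu_N$.* Put $t_N=\min\{m_N,\mu_N\}$. Then $t_N\to0$, and $F_k(t_N)\le F_k(r_k)$ for $k\le N$. By (2.4), (3.7) and dominated convergence,

$$\frac{c_1}{1+c_1}\Bigl(\frac{t_N}{\mu_N}\Bigr)^4\le\sum_{k\le N}F_k(t_N)\to0.$$

Hence $m_N=o(\mu_N)$, and $m_N\le\sigma_N/L$ for large $N$.

If $k<N$ and $r_k\le m_N$, then $\tau_k\le2r_k^2/\sigma_k^2\le2/L^2$. Since $x_k\in C$, the point $w=P_C(x_k-\tau_kg_k)$ satisfies

$$f(w)\le f(x_k)-\Bigl(\frac1{\tau_k}-\frac{L^2}2\Bigr)\|w-x_k\|^2\le f(x_k).$$

By convexity, $r_{k+1}\le r_k$. Induction from $k=j$ gives $r_N\le m_N\to0$, a contradiction.

*Case 2: $\varepsilon_N\log(2+T_N)\ge c_1$, where $T_N=\sigma_N/\mu_N^2$.* Here $T_N\to\infty$. By (3.7), $\varepsilon_N\Phi_N(m_N)\le S$. So (2.4) gives, for large $N$,

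$$m_N^2\le\mu_N^2\max\{1,S/\varepsilon_N\}\le\mu_N^2T_N^{1/2}=\sigma_NT_N^{-1/2}.\tag{3.8}$$

In particular $m_N\to0$, and therefore $j(N)\to\infty$.

Take $N$ so large that $\sqrt{\sigma_N}\le\bar r/2$, and let $m_N\le t\le\sqrt{\sigma_N}$. Let $i$ be the last index in $[j,N]$ with $r_i\le t$. Then $i<N$ and

$$\|x_N-x_i\|\ge\frac{\bar r}{2L},\qquad\|x_{i+1}-x_i\|\le\tau_i\|g_i\|\le\frac{t^2}{2\sigma_N}.$$

For $i<k<N$, convexity of $r$ gives $\langle g_k,x_k-x_i\rangle\ge r_k(r_k-t)$. Summing Lemma 3.3(i) with $z=x_i$, we find

$$\frac{\bar r^2}{4L^2}\le\frac{t^4}{4\sigma_N^2}+2t\sum_{j\le k<N,\ r_k>t}\tau_kr_k.$$

Integrate against $dt/t$ over $[m_N,\sqrt{\sigma_N}]$ and use (3.8):

$$\frac{\bar r^2}{16L^2}\log T_N\le\frac1{16}+2\sum_{j\le k<N}E_k.$$

Now multiply by $\varepsilon_N$. The left side stays bounded away from zero. The right side is at most $\varepsilon_N/16+2\sum_{k\ge j}\varepsilon_kE_k$, which tends to zero. This contradiction completes the proof. □

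**Corollary 3.7** *Assume (2.1), let $\{\varepsilon_n\}$ be nonincreasing, and let $\sigma_n=(n+1)^{-l}$ with $l\ge0$, or $\sigma_n\equiv0$. Then the conditions in the table of Section 1 are necessary and sufficient.*

*Proof* The first and last columns follow directly from Theorems 3.4 and 3.5.

If $l\le1/2$, the terms with $k\ge n/2$ show that $\Phi_n(\sigma_n)$ is bounded away from zero. By (2.4), so is $\sigma_n/\mu_n$.

If $l>1/2$, the same terms bound $\Phi_n(n^{-1/2})$ away from zero, so $\mu_n$ has order $n^{-1/2}$. Then $\sigma_n/\mu_n\to0$, and $\log(2+\sigma_n/\mu_n^2)$ has order $\log n$ for $l<1$ and order $1$ for $l\ge1$.

If $\sigma_n\equiv0$, then $K_n=\varepsilon_n\log2$. □

## 4 Counterexamples

In all examples $C=H_1$, described by $c\equiv-1$ when necessary. For $t>0$ put

$$\lambda_n(t)=\frac{(1-\beta_n)\rho_n}2\cdot\frac{t^2}{(t+\sigma_n)^2}.$$

The iteration becomes

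$$x_{n+1}=x_n-\lambda_n(\|g_n\|)\frac{r_n^2}{\|g_n\|^2}\,g_n,\tag{4.1}$$

and we have

$$0<\lambda_n(t)\le2,\qquad2-\lambda_n(t)\le2\varepsilon_n+4\sigma_n/t.\tag{4.2}$$

With $q=\operatorname{dist}(\cdot,Q)$ the two algorithms coincide. So the examples of Sections 4.1 and 4.3 apply to both.

### 4.1 Finite dimensions

Suppose that $\sum_n\omega_n<\infty$, and choose $d$ with $\sum_{n\ge d}\omega_n\le1/16$. In $\mathbb R^d$ take $A=\operatorname{diag}(1,\dots,d)$, $Q=\{0\}$ and $x_1=t\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

Then $x_d=t\,\pi(A^2)\mathbf 1$ for some polynomial $\pi$ of degree less than $d$ with $\pi(0)=1$. The vectors $\pi(A^2)\mathbf 1$ of this form make up an affine subspace that misses $0$. Hence $\|x_d\|^2\ge2$ for large $t$.

Here $r_n^2=\langle g_n,x_n\rangle$ and $\|g_n\|\ge\|x_n\|$. If $\|x_n\|\ge1$, then (4.1) and (4.2) give $\|x_{n+1}\|^2\ge(1-8\omega_n)\|x_n\|^2$. By induction $\|x_n\|\ge1$ for all $n\ge d$, although $\Gamma=\{0\}$. This completes the proof of Theorem 3.4.

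### 4.2 Half-space relaxations

Suppose that (3.5) fails. Put $N_0=-1$ and choose $N_i\ge N_{i-1}+3$ with $\sum_{i\ge1}(\omega_{N_i}+\omega_{N_i+1})\le1/48$. Let $v$, $v_i$, $e_i$ ($i\ge1$) form an orthonormal basis of $H_1=H_2$. Put $y_i=(v+v_i)/\sqrt2$, $A=I$ and $x_1=e_1$.

We first specify which function is linearized at each step, and then combine these functions into $q$.

For $N_{i-1}+2\le n<N_i$, use

$$\psi_i(x)=\int_0^{\langle e_i,x\rangle}\min\{t_+,1\}^{p_i-1}\,dt,\qquad p_i=2^{i+3}N_i.$$

At $x_n=t_ne_i$ with $0<t_n\le1$, this gives $g_n=x_n/p_i$. Thus $x_{n+1}=t_{n+1}e_i$ with $(1-2/p_i)t_n\le t_{n+1}<t_n$.

At $n=N_i$ we turn from the direction $e_i$ to $y_i$, and at $n=N_i+1$ from $y_i$ to $e_{i+1}$. To turn from $x_n=tu$, $t\ge1/2$, to a direction $u'$, where $u,u'$ are orthonormal, use a positive multiple of $\langle u-\kappa u',\cdot\rangle$ with

$$1+\kappa^2=\lambda_n\bigl(t/\sqrt{1+\kappa^2}\bigr).$$

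For $\kappa\in[0,1]$ the right side lies in $[2-12\omega_n,2]$. So there is a solution with $1-12\omega_n\le\kappa\le1$, and (4.1) gives $x_{n+1}=\kappa tu'$.

The relative losses of norm over all steps add up to at most $\sum_i2N_i/p_i+12/48=1/2$. Hence $\|x_n\|\ge1/2$ throughout, and the construction never stops.

Scale the two turning functions as

$$\varphi_i=a_i\langle e_i-\kappa_iy_i,\cdot\rangle,\qquad\chi_i=\langle y_i-\kappa_i'e_{i+1},\cdot\rangle,\qquad\text{where }\ t_{N_i}^{p_i-1}<p_ia_i<t_{N_i-1}^{p_i-1}.$$

Let $q=\sup_i\max\{\psi_i,\varphi_i,\chi_i\}$. All these functions are convex and $2$-Lipschitz, and $q(0)=0$.

At $t_ne_i$ only $\psi_i$ and $\varphi_i$ are positive. The first is strictly larger for $n<N_i$, and the second for $n=N_i$. At $ty_i$ we have $\chi_i=t$, while all the other functions are at most $t/2$. Thus $q$ coincides with the intended function near each $x_n$, and $\{x_n\}$ is the orbit of Algorithm 3.1.

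Both $0$ and $(\lim_n\|x_n\|)v/\sqrt2\ne0$ are weak cluster points. This completes the proof of Theorem 3.5.

### 4.3 Exact projections

We again make the orbit return infinitely often to directions with a common component $v$. This is harder now, because $\nabla f$ is Lipschitz. The orbit will wait at a small residual, develop an oscillation, and then raise its residual through many near-reflections.

Assume that $\varepsilon_n$ and $\sigma_n$ are nonincreasing and that $K_N\to0$ along an infinite set $\mathcal N$. Then $\omega_n\to0$. Fix

$$\delta=10^{-10},\qquad B=32000,\qquad\text{so that}\quad3\delta\le\frac1{3B^2}.$$

Let $\ell$ be affine with gradient $b\ne0$ and $\ell(x_n)>0$. By the *$n$th step along $\ell$* we mean (4.1) with $r_n=\ell(x_n)$ and $g_n=r_nb$. Its length is at most $2r_n^2/\|g_n\|$. If $\ell(0)\le0$, it does not increase the norm.

**Lemma 4.1** *Let $u,u'$ be linearly independent with $\langle u,u'\rangle\ge0$, and put $D=\operatorname{dist}(u,\mathbb Ru')$. Let $x_n=tu$ with $t>0$, let $p>0$, and suppose that*

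$$\Delta:=2\varepsilon_n+\frac{4\sigma_nD}{tp^2}<1.$$

*Then there is $\kappa>0$ such that the $n$th step along*

$$\ell=\frac pP\langle u-\kappa u',\cdot\rangle,\qquad P=\langle u-\kappa u',u\rangle,$$

*leads to $t\kappa u'$. Moreover, $P\ge D^2/2$, $\|\nabla\ell\|\le2p/D$ and $\kappa^2\|u'\|^2\ge\|u\|^2-\Delta D^2$.*

We call this step a *turn from $u$ to $u'$ at level $p$*. Note that $\ell(u)=p$.

*Proof* Let $\kappa$ run from $\langle u,u'\rangle/\|u'\|^2$ to $\|u\|/\|u'\|$, and put $d=u-\kappa u'$. On this interval

$$\|d\|\ge D,\qquad P\le D^2,\qquad2P-\|d\|^2=\|u\|^2-\kappa^2\|u'\|^2\ge0.$$

It follows that $P\ge D^2/2$ and $p/D\le\|\nabla\ell\|\le2p/D$. By (4.2), $\lambda:=\lambda_n(tp\|\nabla\ell\|)$ lies in $[2-\Delta,2]$.

The ratio $\|d\|^2/P$ equals $1$ at the left endpoint and $2$ at the right one. By continuity it equals $\lambda$ for some $\kappa$ beyond the left endpoint. For this $\kappa$ the step is $-td$, and $\|u\|^2-\kappa^2\|u'\|^2=(2-\lambda)P\le\Delta D^2$. □

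The next lemma supplies the waiting period and the oscillation. We write $x^{(1)},x^{(2)},x^{(3)}$ for coordinates in $\mathbb R^3$.

**Lemma 4.2** *Let $R\ge1$, $0<\gamma\le1/100$, $N\ge n_0$ and $\varepsilon_{n_0}\le\delta$. Suppose that $s>0$ satisfies*

$$s\le\delta^2\gamma,\qquad\sigma_N\le\delta s,\qquad\Phi_N(s)\le\delta^2\gamma^2/32.\tag{4.3}$$

*Then there is $A_0:\mathbb R^3\to\mathbb R^4$ with $\|A_0\|\le2$ and the following property. Run Algorithm 3.2 for $A_0$ and $Q_0=\{0\}^3\times(-\infty,0]$ from $x_{n_0}=R(1,\gamma,0)$ at time $n_0$. Let $\ell_k$ be the tangent to the residual at $x_k$, which is linear because $Q_0$ is a cone. Then for some $n_1>n_0$ with $\sigma_{n_1}\le\delta s$ and some $Z\in[\delta^3s,s]$:*

(i) *$\|x_k-x_{n_0}\|\le12\gamma R$ for $n_0\le k\le n_1$;*

(ii) *$r_k\ge s/2$ and $|x_k^{(3)}|\le Z$ for $n_0\le k<n_1$, while $|x_{n_1}^{(3)}|\ge Z/\delta$;*

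(iii) *$\ell_k(x_{n_1})\le1000s$ and $\ell_k(w)\le1000s$ for $n_0\le k<n_1$, where $w=(x_{n_1}^{(1)},x_{n_1}^{(2)},0)$.*

*Proof* Put

$$A_0x=\Bigl(\frac sRx^{(1)},\ \frac s{\gamma R}x^{(2)},\ x^{(3)},\ \frac{\langle\nu,x\rangle}{\sqrt{40}}\Bigr),\qquad\nu=(\vartheta,-1,-1),$$

where $\vartheta\in[-\frac12,\frac12]$ will be chosen below. Then $f=f_0+\frac1{80}\langle\nu,\cdot\rangle_+^2$, with $f_0$ a diagonal quadratic form. Write

$$h=(0,0,1),\qquad G=\frac{s^2}{\gamma R}\le\delta^2s,\qquad\hat\tau_k=(1-\beta_k)\tau_k,\qquad d_k=x_{k+1}-x_k=-\hat\tau_kg_k.$$

The map $x\mapsto\nabla f(x)-x^{(3)}h$ is $\frac1{10}$-Lipschitz.

Let $k_1\le N$ be the first index $k\ge n_0$ with $\sigma_k\le\delta s$. Since $(1-\beta_k)\rho_k\ge2$,

$$\hat\tau_k\ge\frac1{16\delta^2}\quad\text{whenever }k\ge k_1,\ r_k\ge s/2\text{ and }\|g_k\|\le\delta s.\tag{4.4}$$

*Waiting.* Run the algorithm with $f_0$ in place of $f$ up to time $k_1+1$. For $k<k_1$ we have $s+\sigma_k\le2\sigma_k/\delta$. As long as $x_k\in[0,R]\times[0,\gamma R]\times\{0\}$, we have $r_k^2\le2s^2$, and hence

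$$\hat\tau_k\frac{s^2}{\gamma^2R^2}\le\frac{16}{\delta^2\gamma^2}\cdot\frac{s^4}{(s+\sigma_k)^2}.$$

By (4.3), these bounds add up to at most $1/2$. Induction now gives, for $k\le k_1$,

$$(1-\gamma^2/2)R\le x_k^{(1)}\le R,\qquad\gamma R/2\le x_k^{(2)}\le\gamma R,\qquad x_k^{(3)}=0.$$

The ratio $x_k^{(2)}/x_k^{(1)}$ is nonincreasing on this range. Also $r_k\ge s/2$, $0\le g_k^{(1)}\le\gamma G$ and $G/2\le g_k^{(2)}\le G$. In particular $\|d_{k_1}\|\le8\gamma R$.

*Choice of $\vartheta$.* For $\vartheta=\vartheta_0:=x_{k_1}^{(2)}/x_{k_1}^{(1)}\le\gamma$, (4.4) gives

$$\langle\nu,x_{k_1+1}\rangle=\hat\tau_{k_1}\bigl(g_{k_1}^{(2)}-\vartheta_0g_{k_1}^{(1)}\bigr)\ge\frac G{64\delta^2}.$$

For $\vartheta=-1/2$ this inner product is negative. Choose $\vartheta\in[-1/2,\vartheta_0]$ so that it equals $4000G$.

Then $\langle\nu,x_k\rangle\le0$ for $k\le k_1$, so the orbit computed so far is also the orbit for $f$. At the next point,

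$$g_{k_1+1}=\nabla f_0(x_{k_1+1})+100G\nu,\qquad\|\nabla f_0(x_{k_1+1})\|\le10G.$$

Thus $|g_{k_1+1}^{(3)}|=100G$ and $\|g_{k_1+1}\|\le160G\le\delta s$. The bounds on the coordinates also give $3s/4\le r_{k_1+1}\le10s$.

*Oscillation.* Let $n_1\ge k_1+2$ be the first index after $k_1$ with $\|g_{n_1}\|>\delta s$, or $\infty$ if there is none. We claim that for $k_1<k<n_1$,

$$|g_k^{(3)}|\ge\tfrac12\|g_k\|,\qquad\|x_k-x_{k_1+1}\|\le8\|g_k\|.\tag{4.5}$$

This holds for $k=k_1+1$. Suppose it holds for some $k<n_1$. Since $r$ is $2$-Lipschitz, $s/2\le r_k\le11s$. Then (4.4) gives $\|g_k\|\le16\delta^2\|d_k\|$, and so

$$\|g_{k+1}-d_k^{(3)}h\|\le\|g_k\|+\tfrac1{10}\|d_k\|\le\tfrac18\|d_k\|\le\tfrac14|d_k^{(3)}|.$$

This yields the first part of (4.5) for $k+1$, as well as

$$\tfrac14\|d_k\|\le\|g_{k+1}\|\le\tfrac54|d_k^{(3)}|.\tag{4.6}$$

The second part follows from $8\|g_k\|+\|d_k\|\le2\|d_k\|\le8\|g_{k+1}\|$. Moreover $\|g_{k+1}\|\ge\|g_k\|/(64\delta^2)$, so $n_1$ is finite.

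*Conclusion.* Put $j=n_1-1$ and $Z=\max\{8\|g_j\|,\delta^3s\}$. We have $\|g_j\|\ge100G$, and $\|g_k\|\le\|g_j\|$ for all $k\le j$. Also $\|g_j\|\|d_j\|\le2r_j^2\le242s^2$, so $\|d_j\|\le2.42\gamma R$. Adding the displacement bounds $\gamma R$, $8\gamma R$, $8\delta s$ and $2.42\gamma R$ proves (i).

By (4.5), $|x_k^{(3)}|\le Z$ for $k\le j$. By (4.4)–(4.6),

$$|d_j^{(3)}|\ge\max\Bigl\{\frac{\|g_j\|}{32\delta^2},\frac45\delta s\Bigr\}\ge\frac Z{256\delta^2},$$

which proves (ii).

Finally, both $x=x_{n_1}$ and $x=w$ satisfy $\|x-x_j\|\le2\|d_j\|$. Hence

$$\ell_k(x)\le r_j+\frac{2\|g_k\|\|d_j\|}{r_k}\le11s+968s,$$

which proves (iii). □

*Proof of necessity in Theorem 3.6* We construct $x_n$ and affine functions $\ell_n$ so that $x_{n+1}$ is the $n$th step along $\ell_n$. We then apply Proposition 2.2(ii).

The space $H_1$ is the orthogonal sum of the closed span of orthonormal vectors $e_0,v,v_1,v_2,\dots$ and of finite-dimensional spaces $V_1,V_2,\dots$. Each $V_i$ contains a copy of $\mathbb R^3$, and its dimension is fixed during the construction. Put

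$$y_i=(v+v_i)/\sqrt2,\qquad\gamma_i=2^{-i}/100,\qquad z_i=(1,\gamma_i,0)\in V_i.$$

*Step 1. The initial segment.* Choose $n_*\ge2$ with $\omega_{n_*}\le\delta$, and let $x_1=3^{n_*}e_0$. For $n<n_*$ let $\ell_n$ be the tangent to $\langle e_0,\cdot\rangle^3$ at $x_n$. Then $\ell_n(0)<0$, the iterates stay on the ray through $e_0$, and $\|x_n\|/3\le\|x_{n+1}\|<\|x_n\|$.

At time $n_*$ turn from $e_0$ to $z_1$, at a level strictly between $\|x_{n_*}\|^2$ and $\|x_{n_*-1}\|^2$. This choice and the strict convexity of $t^3$ on $t>0$ give

$$\ell_k(x_j)<r_j\quad\text{for distinct }j,k\le n_*.\tag{4.7}$$

Also $\|x_{n_*+1}\|\ge2.9$.

*Step 2. The $i$th cycle.* Suppose that $x_{n_0}=Rz_i$, with $n_0>n_*$ and $\|x_{n_0}\|\ge2$. Write $\gamma=\gamma_i$. We lead the orbit through a multiple of $y_i$ to a multiple of $z_{i+1}$, keeping at least the fraction $1-14\gamma$ of its norm. Since $2.9(1-14\sum_i\gamma_i)>2$, this can be repeated forever.

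Take a large $N\in\mathcal N$ and put $s=\delta\gamma\mu_N/6$. Limits in this step refer to $N\to\infty$ in $\mathcal N$, with $i$ fixed. By (2.4), (4.3) holds for large $N$. Follow the orbit of Lemma 4.2, with its functions $\ell_k$, up to time $n_1$. Then $\|w\|\ge(1-12\gamma)\|x_{n_0}\|\ge1$.

Choose $t\in[Z,2Z]$ such that $M=\|w\|^2/t^2$ is an integer, and put $a=s/(16t)$. Then

$$\frac1{32}\le a\le\frac1{16\delta^3},\qquad\frac1{4s^2}\le M\le\frac{\|x_1\|^2}{\delta^6s^2}.\tag{4.8}$$

Set

$$m_0=\Bigl\lceil\frac{(\varepsilon_N+1/N)M}{1+\sigma_NM}\Bigr\rceil.$$

Since $M$ has order $\mu_N^{-2}$ and $K_N\to0$,

$$\frac{m_0}M\to0,\qquad\sigma_Nm_0\to0,\qquad\sigma_N\sqrt M\to0,\qquad\varepsilon_N\log\frac M{m_0}\to0.\tag{4.9}$$

In particular we may assume $m_0\le M/B$.

In the span of $w$ and $M-1$ new directions, choose orthonormal $e_1,\dots,e_M$ with sum $w/t$. Each of them projects onto $\mathbb R^3$ as $w/(tM)$. Write $x_{n_1}=w+t\zeta_Mh_M$, where $h_M=\pm(0,0,1)$ and $\zeta_M\ge1/(2\delta)\ge B$. For $m_0\le m<M$, let $\zeta_m=B$ and let $h_m$ be further new orthonormal vectors. All new directions are placed in $V_i$. Define

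$$u_m=e_1+\dots+e_m+\zeta_mh_m,\qquad m_0\le m\le M.$$

Thus $x_{n_1}=tu_M$. We now make the following turns:

- from $u_m$ to $u_{m-1}$ at level $a\zeta_m$, for $m=M,\dots,m_0+1$;
- from $u_{m_0}$ to $y_i$ at level $a$;
- from $y_i$ to $z_{i+1}$ at level $1$.

We check that Lemma 4.1 applies and bound the loss of norm. Write $t_mu_m$ for the iterate on the ray through $u_m$, and suppose inductively that $t_m\ge t$. For the turn from $u_m$ to $u_{m-1}$ we have $\zeta_m^2\le D^2\le1+\zeta_m^2+B^2\le3\zeta_m^2$. Since $ta^2\ge s/512$ and $\sigma_n\le\delta s$,

$$\Delta\le2\varepsilon_n+\frac{8\sigma_n}{t_ma^2B}\le3\delta\le\frac1{3B^2}.\tag{4.10}$$

Consequently

$$\Delta D^2\le\zeta_m^2/B^2\le1+\zeta_m^2-B^2=\|u_m\|^2-\|u_{m-1}\|^2.$$

So the turn exists and has $\kappa\ge1$, which gives $t_{m-1}\ge t_m$.

Let $m_1=M-\lfloor\gamma M\rfloor$, so that $m_0<m_1<M$. The iterate $t_{m_1}u_{m_1}$ has norm at least

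$$t\sqrt{m_1}\ge(1-\gamma)\|w\|\ge(1-13\gamma)\|x_{n_0}\|.$$

It is reached at a time at least $N$. Indeed, $\sigma_k\le s$ for $k\ge n_1$, so (4.3) and (4.8) give $N-n_1\le4\Phi_N(s)/s^2\le\gamma M$.

For $m_0<m\le m_1$, the turn lowers the squared norm by at most $3B^2t_m^2\Delta$. We have $t_m\le\|x_1\|/\sqrt m$ and $8/(a^2B)\le1$. By (4.10) and (4.9), these losses total at most

$$3B^2\sum_{m=m_0+1}^M\Bigl(\frac{2\varepsilon_N\|x_1\|^2}m+\frac{\sigma_N\|x_1\|}{\sqrt m}\Bigr)\to0.$$

The last two turns therefore start at norm at least $1$. For them we have, respectively,

$$\Delta\le2\varepsilon_N+4096\sigma_N(m_0+B^2)\to0\qquad\text{and}\qquad\Delta\le4\omega_N\to0.$$

So they exist, and their losses also tend to zero. Fixing $N$ large enough completes the cycle.

*Step 3. Interpolation.* Every $\ell_n$ satisfies $\ell_n(0)\le0$. The gradients are uniformly bounded, by Lemmas 4.1 and 4.2 and the upper bound on $a$ in (4.8).

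Inequality (2.2) holds with some $\alpha>0$ within the initial segment, by (4.7). It holds with $\alpha=1/8$ within each segment $n_0\le k<n_1$, by Proposition 2.2(i). Since the gradients are bounded, it now suffices to prove

$$\ell_k(x_j)\le r_j/2\tag{4.11}$$

for all other pairs $j\ne k$.

First let $x_j$ and $x_k$ lie in the same $V_i$. Denote by $\ell^m$ the function used at $t_mu_m$. For $n_0\le j<n_1$, Lemma 4.2 gives $0\le\langle w,x_j\rangle\le2\|w\|^2$. Hence

$$0\le\langle e_m,x_j\rangle\le2t,\qquad|\langle h_M,x_j\rangle|\le t,\qquad\langle h_m,x_j\rangle=0\quad(m<M).$$

There are three kinds of functions to consider.

(a) For $m>m_0$, the function $\ell^m$ is a positive multiple, at most $2a/\zeta_m$, of the inner product with

$$e_m+\zeta_mh_m-(\kappa-1)(e_1+\dots+e_{m-1})-\kappa Bh_{m-1},\qquad\kappa\ge1.$$

Thus $\ell^m(u_{m'})\le2a/B\le a/2$ for $m'\ne m$. For $n_0\le j<n_1$ we get $\ell^m(x_j)\le4at=s/4$.

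(b) On $V_i$ we have $\ell^{m_0}=a\langle u_{m_0},\cdot\rangle/\|u_{m_0}\|^2$. Thus $\ell^{m_0}(u_m)\le a\le a\zeta_m/2$ for $m>m_0$. For $n_0\le j<n_1$ we get $\ell^{m_0}(x_j)\le2at\le s/4$.

(c) For $n_0\le k<n_1$, Lemma 4.2(iii) gives

$$\ell_k(u_m)\le\frac mM\cdot\frac{1000s}t=\frac mM\cdot\frac{aB}2.$$

This is at most $a\zeta_m/2$ for $m>m_0$, and at most $a/2$ for $m=m_0$.

Comparing these bounds with the levels of the turns and with $r_j\ge s/2$ proves (4.11) inside $V_i$.

For the remaining pairs, note that every iterate in $V_i$ has nonnegative inner product with $z_i$. By orthogonality and the form of the turning functions, $\ell_k(x_j)\le0$ unless $x_k$ and $x_j$ are multiples of two different vectors $y_i$ and $y_{i'}$. In that case $\ell_k(x_j)=r_j/2$, because $\langle y_i,y_{i'}\rangle=1/2$. This proves (4.11).

By Proposition 2.2(ii), $\{x_n\}$ is the orbit of Algorithm 3.2 for a problem with $0\in\Gamma$. The iterates on the rays through $z_i$ converge weakly to $0$. Those on the rays through $y_i$ converge weakly to $(\lim_n\|x_n\|)v/\sqrt2\ne0$. This completes the proof. □

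## 5 Concluding remarks

We have determined how closely $\rho_n$ may approach $4$ in the weakly convergent algorithms of [6]. The term $\sigma_n$ was introduced there to avoid a zero denominator, but it also enlarges the set of convergent parameters. For $\rho_n\equiv4$, $\beta_n\equiv0$ and $\sigma_n=(n+1)^{-l}$, convergence on all problems holds exactly for $l\le1$ in finite dimensions. In Hilbert spaces it holds exactly for $l\le1/2$ with exact projections, and only for $l=0$ with half-spaces. Without averaging no constant $\rho_n>4$ is possible, as $A=I$ and $Q=\{0\}$ on the real line show when $|x_1|$ is large.

The criteria also separate the averaged and unaveraged methods. With $\rho_n=4-1/n$ and $\sigma_n=(n+1)^{-3/4}$, Algorithm 3.2 always converges weakly if $\beta_n=1/\log(n+2)$. It can fail to do so if $\beta_n\equiv0$, or if $\beta_n=(n+1)^{-k}$ for any $k>0$.

Both directions of Theorem 3.6 use monotonicity, and we have no criterion for exact projections with oscillating parameters. We have also not treated the case $\inf_n(1-\beta_n)\rho_n=0$, or the strongly convergent algorithms of [6].
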